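# Ackermann Bounds for the Safeguarded D² Algorithm in Stochastic Integer Programming: Worst-Case Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many cuts can be generated by the safeguarded Disjunctive Decomposition (D²) algorithm, as stated in the October 2000 manuscript of Sen and Higle. We show that the answer grows like Ackermann's function when ties among optimal LP solutions are broken unfavorably. For all $d\ge0$ and $t\ge2$ we construct a problem with one scenario, $d+4$ binary variables and $O(d^2+t)$ rows on which some run generates $2\uparrow^d t$ cuts without improving its bound. Each cut removes an optimal vertex, is a deepest cut, and defines a facet of the disjunctive hull from which it is derived. Hence no primitive recursive function of the input size bounds the length of all runs. For $n_z$ binary variables, extreme point first stage iterates and extreme point cuts, we prove an upper bound with $n_z$ arrows, which locates the worst case to within four arrows. Under the same assumptions, a classical rule for remembering cuts reduces the bound to a doubly exponential one. We also show that with two scenarios the algorithm can stall at an incorrect value.

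## 1. Introduction

When integer decisions are taken after the uncertain data have been observed, a decomposition method cannot rely on linear programming duality alone. A common remedy is to tighten the second stage relaxation with cutting planes, and to prove that finitely many of them make it exact. Such proofs seldom say how many. We study this question for the model

$$\operatorname*{Min}_{x\in X}\ c^\top x+E[f(x,\tilde\omega)],\tag{1}$$

$$f(x,\omega)=\operatorname{Min}\{g^\top y\mid Wy\ge r(\omega)-T(\omega)x,\ y=(u,z)\ge0,\ z\in\{0,1\}^{n_z}\}.\tag{2}$$

Here $W$ has $n_2$ columns and $m\ge2$ rows, which include the bounds $z\le1$. We assume throughout:

A1. The scenario set $\Omega$ is finite, and $f$ is finite on $X\times\Omega$.

A2. $X$ is a polyhedron, and all first stage iterates lie in a set $\mathcal V$ of its extreme points.

A3. The cut generation LPs return optimal extreme points.

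Sen and Higle [2000] observed that a disjunctive cut for one instance of (2) can be reused for all others by changing only its right hand side, and built the D² algorithm on this fact. To secure convergence they added a safeguard that restricts which earlier cuts may be used to derive a new one. Their Lemma 7, on which their Theorem 8 rests, asserts that the second stage LP values are then exact after some finite iteration $\bar K$. Our subject is the size of $\bar K$.

The scale that we need is the Ackermann hierarchy. Writing $\phi^{(t)}$ for the $t$-fold iterate of $\phi$, put

$$\alpha_0(t)=2t,\qquad \alpha_{d+1}(t)=\alpha_d^{(t)}(1).$$

Thus $\alpha_1(t)=2^t$, $\alpha_2(t)$ is a tower of $t$ twos, and $\alpha_d(t)=2\uparrow^d t$ in arrow notation. Each $\alpha_d$ is increasing, and $\alpha_d(t)\ge2^t$ for $d\ge1$. The function $d\mapsto\alpha_d(d)$ eventually exceeds every primitive recursive function (Ackermann [1928]).

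Finite convergence of disjunctive cutting plane methods goes back to Balas [1979], Blair [1980] and Jeroslow [1980]. Jeroslow treats it as a game in which an opponent selects the vertex to be cut off. Balas, Ceria and Cornuéjols [1993] give a finite lift-and-project algorithm along these lines. The examples of Sen and Sherali [1985] and, for general integers, Owen and Mehrotra [2001] show that methods without safeguards can fail. Later finite methods for stochastic integer programs include those of Gade, Küçükyavuz and Sen [2014] and Qi and Sen [2017].

Lower bounds for lift-and-project methods have mainly addressed rank and proof length. Cook and Dash [2001] and Goemans and Tunçel [2001] give polytopes that need linearly many rounds. Dash [2005] proves exponential bounds on proof length, and Sheshadri [2026] obtains exponential bounds for the stronger Lovász–Schrijver system with squares. Arguments of this kind cannot go beyond a single exponential for pure 0-1 problems, because lift-and-project proofs simulate branch and bound (see Basu, Conforti, Di Summa and Jiang [2020]). We know of no earlier non-elementary lower bound for a finitely convergent lift-and-project algorithm.

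We show that $\bar K$ can reach $\alpha_{n_z-4}(t)$ on problems with $O(n_z^2+t)$ rows. The examples have one scenario and no first stage decision, and the algorithm provably solves them if its LPs return vertices. One of them has 7 binary and 73 continuous variables. Enumeration solves it with 128 linear programs, whereas D² may generate a number of cuts equal to a tower of 65,536 twos. Two restrictions apply:

- As in Jeroslow's game, the bound concerns the worst run that the algorithm permits. We choose among tied optimal extreme points, both in the subproblem and in the cut generation LP.
- We analyze the algorithm of the 2000 manuscript, and make no claim about its revision in Sen and Higle [2005].

In §2 we state the algorithm and two facts about its cuts. In §3 we build polytopes whose cuts behave like counters. The lower and upper bounds appear in §4, and §5 treats a different safeguard and the case of two scenarios.

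## 2. Disjunctive Cuts and the D² Safeguard

Let $x$ be the current first stage iterate, and let $y(\omega)$ solve the current LP relaxation of (2). Fix a binary variable $z_j$ and a subset $\bar Wy\ge\bar r(\omega)$ of the current rows, with right hand sides evaluated at $x$. Let $\Omega'$ consist of the scenarios for which these rows permit both $z_j=0$ and $z_j=1$. With $e_j$ the unit vector of $z_j$, the cut generation LP is

$$\operatorname{Max}\ \sum_{\omega\in\Omega'}\Pr(\omega)\,[\pi_0(\omega)-\pi^\top y(\omega)]\tag{3.1}$$

$$\text{s.t.}\quad\pi\ge\bar W^\top\lambda_0-\mu_0e_j,\qquad \pi\ge\bar W^\top\lambda_1+\mu_1e_j,\tag{3.2}$$

$$\pi_0(\omega)\le\lambda_0^\top\bar r(\omega),\qquad \pi_0(\omega)\le\lambda_1^\top\bar r(\omega)+\mu_1\qquad\forall\,\omega\in\Omega',\tag{3.3}$$

$$-1\le\pi\le1,\qquad-1\le\pi_0(\omega)\le1,\qquad\lambda_0,\lambda_1,\mu_0,\mu_1\ge0.\tag{3.4}$$

A solution yields a row with left hand side $\pi^\top y$. For each $\omega\in\Omega$ its right hand side is an affine function of the first stage decision. At the current extreme point $x$ this function has the value

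$$\operatorname{Min}\{\lambda_0^\top\bar r(\omega),\ \lambda_1^\top\bar r(\omega)+\mu_1\}.\tag{4}$$

Its values elsewhere will not matter. Scenarios outside $\Omega'$ are re-solved with $z_j$ fixed, which never happens in our examples.

**Definition:** The *index* of a cut is the subscript $j$ of the variable used to derive it. The *memory* of $j$ consists of the original rows and all cuts generated up to and including the most recent cut of index less than $j$. If there is no such cut, it consists of the original rows. ◇◇

The memory of $j$ is the matrix $W^{m^k(j)}$ of Sen and Higle [2000, §4.2]. Their iteration is as follows.

**An Iteration of the Safeguarded D² Algorithm**

1. Solve the current LP relaxation of (2) for every scenario.
2. Scan $j=1,\dots,n_z$ in order, skipping $j$ if $z_j$ is integer in every scenario. Solve (3) using the memory of $j$. If some $y(\omega)$, $\omega\in\Omega'$, violates the resulting row, append that row and end the scan.
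3. Re-solve the LPs and update the master problem. The upper bound is updated only when all scenario solutions are binary, and the method stops when its bounds agree to a given tolerance.

A *run* is any sequence of iterations consistent with these rules and A3.

We call a problem *plain* if it has one scenario, $X=\{0\}$, its LP relaxation is bounded, and each $z_j$ takes both values on feasible solutions of (2). For a polytope $K$ on which $0\le z_j\le1$, write

$$\operatorname{conv}_jK=\operatorname{conv}\{y\in K\mid z_j\in\{0,1\}\}.$$

**Lemma 1.** *Consider a plain problem. Let $p$ be the current LP solution, and let $K$ be the polytope defined by the memory of $j$.*

*(a) The row obtained from (3) cuts off $p$ if and only if $p\notin\operatorname{conv}_jK$.*

*(b) Suppose that $\operatorname{conv}_jK$ is full dimensional and has the facet $\pi^\top y\ge\pi_0$. Suppose that all entries of $(\pi,\pi_0)$ lie in $[-1,1]$ and that some variable $\eta$ has coefficient 1. If $\delta=\pi_0-\pi^\top p>0$ and $p+\delta e_\eta\in\operatorname{conv}_jK$, then some optimal extreme point of (3) yields this facet.*

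**Proof.** Both terms of the disjunction are nonempty. By Farkas' lemma, the projection of the feasible set of (3) onto $(\pi,\pi_0)$ consists of the valid inequalities for $\operatorname{conv}_jK$ with entries in $[-1,1]$. The right hand side (4) is also valid, and is at least $\pi_0$. This gives (a).

In (b), every feasible $(\pi',\pi_0')$ satisfies $\pi_0'-\pi'^\top p\le\delta\pi'_\eta\le\delta$, so $(\pi,\pi_0)$ is optimal. A facet of a full dimensional polytope spans an extreme ray of the cone of valid inequalities. Since $\pi_\eta=1$, the vector $(\pi,\pi_0)$ is therefore an extreme point of the projection. Its preimage is a nonempty face of the pointed polyhedron (3.2)–(3.4), and contains an extreme point. At that point (4) equals $\pi_0$, because no larger right hand side is valid. ■

The next lemma adapts the argument of Balas, Ceria and Cornuéjols [1993].

**Lemma 2.** *If the problem is plain and Step 1 returns a vertex $p$ at which $z$ is not binary, then Step 2 generates a cut.*

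**Proof.** Let $j$ be the largest index with $z_j$ fractional, and suppose that no cut is generated. By Lemma 1(a), $p$ is a proper convex combination of points $p^0,p^1$ that satisfy the memory of $j$ and have $z_j=0$ and $z_j=1$, respectively. At both points, $z_l$ is binary for all $l\ge j$.

Each cut outside the memory of $j$ has some index $l\ge j$, and is valid for every point that satisfies the earlier rows and has $z_l$ binary. By induction on the order of generation, $p^0$ and $p^1$ satisfy all current rows. This contradicts the assumption that $p$ is a vertex. ■

## 3. Foundations of Counting with Cuts

The memory of $j$ is renewed whenever a cut of smaller index appears, and it then absorbs cuts of *all* indices. We will arrange that the work done with large indices determines how many cuts a small index can generate after its next renewal.

Fix $n\ge2$. We use binary variables $z_1,\dots,z_n$ and $z_*=z_{n+1}$, a continuous variable $\eta$, and *registers* $A_i,B_i,C_i$ for $i=0,\dots,n$. A register $R$ has three continuous variables $u^R=(u^R_0,u^R_1,u^R_2)$. We abbreviate $U^R=u^R+(\eta,0,0)$ and read this vector as a polynomial,

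$$U^R(\tau)=U^R_0+U^R_1\tau+U^R_2\tau^2.$$

For $\ell\ge-1$ let $\theta_\ell=2^{-\ell-3}$. *Row* $(R,\ell)$ is the linear inequality $U^R(\theta_\ell)\ge0$.

Let $\Delta=\operatorname{diag}(16,4,1)$ and $\mathbf 1=(1,1,1)$. Note that

$$(\Delta U)(\theta_{\ell-2})=16\,U(\theta_\ell).\tag{5}$$

Given an integer *counter* $a(R)\ge0$ for every register, let $Q(a)$ be the polytope defined by

$$0\le\eta\le1,\qquad0\le z_1,\dots,z_{n+1}\le1,\qquad-\tfrac12\mathbf 1\le u^R\le\mathbf 1\quad\forall R,\tag{6.1}$$

$$U^{B_n}\le\Delta U^{A_i}+z_i\mathbf 1,\qquad U^{A_i}\ge(z_i-1)\mathbf 1,\qquad i=1,\dots,n,\tag{6.2}$$

$$U^{A_i}\le U^R+2z_*\mathbf 1,\qquad U^R\ge(z_*-1)\mathbf 1,\qquad R\in\{B_i,C_i\},\ i=0,\dots,n,\tag{6.3}$$

$$U^R(\theta_\ell)\ge0,\qquad-1\le\ell\le a(R),\quad\forall R.\tag{6.4}$$

We refer to the first inequalities in (6.2) and (6.3) as *links*. They allow $z_i$ to copy a row from $B_n$ to $A_i$ with a shift of two, and $z_*$ to copy a row from $A_i$ to $B_i$ or $C_i$.

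**Lemma 3.** *Let $\ell\ge1$.*

*(i) If $1\le i\le n$ and $a(B_n)\ge\ell-2$, then $(A_i,\ell)$ defines a facet of $\operatorname{conv}_iQ(a)$.*

*(ii) If $0\le i\le n$ and $a(A_i)\ge\ell$, then $(B_i,\ell)$ and $(C_i,\ell)$ define facets of $\operatorname{conv}_{n+1}Q(a)$.*

*In both cases the hull is full dimensional.*

**Proof.** Let $(R,\ell)$ be the row and $z_j$ the variable in question. If $z_j=1$, then $U^R\ge0$ and the row holds. If $z_j=0$, the row follows from the link for $R$, together with $(B_n,\ell-2)$ and (5) in case (i), or with $(A_i,\ell)$ in case (ii). Hence the row is valid.

Let $\psi$ be an affine function that vanishes on the face defined by this row. We use $(\eta,U,z)$ as coordinates. Consider the point with $\eta=\frac14$, $U^R=0$, $z_j=1$, all other registers equal to $\frac14\mathbf 1$, and all other binary variables equal to $\frac12$. It is feasible, and strictly satisfies every constraint that involves a coordinate other than $U^R$ and $z_j$. The face thus contains a neighborhood of this point within $\{U^R=0,\ z_j=1\}$, so that

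$$\psi=\beta^\top U^R+\beta'(1-z_j).$$

The origin also belongs to the face, which gives $\beta'=0$.

Next let $V(\tau)$ be either $(\tau-\theta_\ell)^2$ or $(\tau-\theta_\ell)(\tau-2\theta_\ell)$. Both are nonnegative at every power of two. Put $\eta=0$, $z_j=0$, and the other binary variables equal to $\frac12$. For small $\gamma>0$, put

- $U^{A_i}=\gamma V$ and $U^{B_n}=\gamma\Delta V$ in case (i),
- $U^{A_i}=U^{B_i}=U^{C_i}=\gamma V$ in case (ii),

and set the remaining registers to zero. The links containing $z_j$ hold with equality. The other rows of (6.1)–(6.3) hold since $\gamma$ is small, and (6.4) holds by the choice of $V$ and (5).

These two points lie in the face. Thus $\beta$ is orthogonal to two independent polynomials vanishing at $\theta_\ell$, and is a multiple of $(1,\theta_\ell,\theta_\ell^2)$. It follows that the face spans a hyperplane. Finally, changing $U^R$ to $\frac14\mathbf 1$ in the first point gives a point of the hull outside that hyperplane. ■

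We must now find vertices at which these facets are deepest cuts. With each register $R\ne A_0$ we associate a polyhedron $E(R)$, called its *slice*, which does not depend on the counters. In §4 the slices become faces of the subproblem. The vector $e_\eta$ increases $\eta$ while keeping $u$ and $z$ fixed.

**Definition:** Let $j=i$ if $R=A_i$, and $j=n+1$ if $R\in\{B_i,C_i\}$. A point $p$ *exposes* the row $(R,\ell)$ if

- $p$ is a vertex of $Q(a)\cap E(R)$ at which $z_j$ is fractional,
- $p$ violates the row by some $\delta>0$, and
- $p+\delta e_\eta\in\operatorname{conv}_j(Q(a)\cap E(R))$. ◇◇

For $1\le i\le n$, the slice $E(A_i)$ is the affine space with parameters $(\eta,z_i,v,w)$ given by

$$u^{A_i}=(0,-v,1-z_i),\qquad u^{B_n}=(w,-4v,1-z_i),\qquad z_*=\tfrac12.\tag{7}$$

All other $u^R$ are zero, and $z_l=1$ for $l\le n$, $l\ne i$.

**Lemma 4.** *Let $1\le i\le n$, $\ell\ge1$, $a(A_i)=\ell-1$ and $a(B_n)\ge\ell-2$. Then some point exposes $(A_i,\ell)$.*

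**Proof.** Put $\theta=\theta_\ell\le\frac1{16}$, $\rho=1/(1+16\theta^2)$ and $\zeta=1-\rho=16\theta^2\rho$. Consider three points of the slice.

| | $(\eta,z_i,v,w)$ | $U^{A_i}(\tau)$ | $U^{B_n}(\tau)$ |
|---|---|---|---|
| $p$ | $(0,\zeta,2\theta\rho,\zeta)$ | $\rho\,\tau(\tau-2\theta)$ | $\rho(\tau-4\theta)^2$ |
| $p^0$ | $(\theta^2,0,2\theta,15\theta^2)$ | $(\tau-\theta)^2$ | $(\tau-4\theta)^2$ |
| $p^1$ | $(0,1,0,\frac1{16})$ | $0$ | $\frac1{16}$ |

Every other register is the constant polynomial $\eta\ge0$. The rows of $A_i$ use only values $\tau\ge2\theta$, so all three points satisfy (6.4). They also satisfy (6.1).

At these points every register has $U_0,U_2\in[0,1]$ and $U_1\in[-\frac12,0]$. This gives (6.3). For $l\ne i$, (6.2) holds because $z_l=1$, $U^{A_l}\ge0$ and $U^{B_n}\le\mathbf 1$. For $i$ itself,

$$U^{B_n}-\Delta U^{A_i}=(w-15\eta,0,0)\le z_i\mathbf 1,$$

and the only entry of $U^{A_i}$ that can be negative is $-2\theta(1-z_i)\ge z_i-1$. Hence all three points lie in $Q(a)$.

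At $p$ the following constraints are tight: $\eta\ge0$, row $(A_i,\ell-1)$, row $(B_n,\ell-2)$, and the first coordinate of the link for $A_i$. Within the slice they reduce to

$$\eta=0,\qquad v=2\theta(1-z_i),\qquad w=16\theta^2(1-z_i),\qquad w=z_i.$$

These equations determine $p$, which is therefore a vertex. It violates $(A_i,\ell)$ by $\delta=\rho\theta^2$, and $p+\delta e_\eta=\rho p^0+\zeta p^1$. ■

The rows of $B_i$ and $C_i$ are more delicate. They are derived from a cut of index $i$, which is redundant wherever $z_i$ is binary, so we need a vertex with $z_i$ fractional. Yet the scan meets $z_i$ before $z_*$, and must find no cut there. Our solution is to hold $z_i$ at a fractional value by means of the newest row of $B_{i-1}$, which the memory of $i$ will not contain.

Let $\{R,\tilde R\}=\{B_i,C_i\}$. The slice $E(R)$ has parameters $(\eta,z_*,v,z_i,w)$ and is given by

$$u^R=(-v,0,1-z_*),\qquad u^{\tilde R}=(0,0,1-z_*),\qquad u^{A_i}=(z_*-v,0,1-z_*),\tag{8.1}$$

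$$u^{B_{i-1}}=(-w,0,v+\tfrac15z_i),\qquad u^{C_{i-1}}=(-w,0,2v),\qquad u^{A_{i-1}}=(\tfrac12(z_*-v),0,0),\tag{8.2}$$

$$v\le z_*+2\eta.\tag{8.3}$$

Again all other registers have $u=0$, and $z_l=1$ for $l\le n$, $l\ne i$. When $i=0$ we omit (8.2) and the parameters $z_i,w$.

**Lemma 5.** *Let $0\le i\le n$, $R\in\{B_i,C_i\}$, $a(A_i)=\ell\ge1$ and $a(R)=\ell-1$. If $i\ge1$, suppose also that $a(B_{i-1})=a(C_{i-1})=\ell'\ge1$. Then some point $p$ exposes $(R,\ell)$. For $i\ge1$ this point satisfies*

$$p\in\operatorname{conv}_i(Q(a^-)\cap E(R)),\tag{9}$$

*where $a^-$ is obtained from $a$ by lowering the counter of $B_{i-1}$ by one.*

**Proof.** We treat $i\ge1$. For $i=0$, delete everything that refers to $z_i$, to $w$, or to registers with subscript $i-1$.

Put $\epsilon=\theta_\ell^2$ and $\epsilon'=\theta_{\ell'}^2$, both at most $\frac1{256}$. Put $\rho=1/(1+4\epsilon)$ and $\zeta=1-\rho=4\epsilon\rho$. In the parameters $(\eta,z_*,v,z_i,w)$, define

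$$p(h)=(0,\zeta,\zeta,h,2\epsilon'\zeta)\quad(0\le h\le1),$$

$$p^0=(3\epsilon,0,4\epsilon,20\epsilon,8\epsilon\epsilon'),\qquad p^1=(0,1,0,0,0),$$

and let $p=p(5\zeta)$. These points satisfy (8.3) and (6.1). All registers have $U_1=0$, and the pairs $(U_0,U_2)$ are as follows.

| Register | $p(h)$ | $p^0$ | $p^1$ |
|---|---|---|---|
| $R$ | $(-\zeta,\rho)$ | $(-\epsilon,1)$ | $(0,0)$ |
| $\tilde R$ | $(0,\rho)$ | $(3\epsilon,1)$ | $(0,0)$ |
| $A_i$ | $(0,\rho)$ | $(-\epsilon,1)$ | $(1,0)$ |
| $B_{i-1}$ | $(-2\epsilon'\zeta,\ \zeta+h/5)$ | $(3\epsilon-8\epsilon\epsilon',\ 8\epsilon)$ | $(0,0)$ |
| $C_{i-1}$ | $(-2\epsilon'\zeta,\ 2\zeta)$ | $(3\epsilon-8\epsilon\epsilon',\ 8\epsilon)$ | $(0,0)$ |
| $A_{i-1}$ | $(0,0)$ | $(\epsilon,0)$ | $(\frac12,0)$ |
| others | $(0,0)$ | $(3\epsilon,0)$ | $(0,0)$ |

*Rows (6.2).* Every $U^{A_l}$ is nonnegative except $U^{A_i}$ at $p^0$, where $-\epsilon\ge20\epsilon-1$. For $l\ne i$ the link holds because $z_l=1$ and $U^{B_n}\le\mathbf 1$. For $l=i$, note that $B_n$ is $R$, $\tilde R$ or one of the "others". Its pair is at most $(0,\rho)$ at $p(h)$, at most $(3\epsilon,1)$ at $p^0$, and zero at $p^1$. The right hand side of the link is at least $(0,\rho)$, $(4\epsilon,1)$ and $(16,0)$, respectively.

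*Rows (6.3).* At $p^0$ the pair of each $A_l$ is at most those of $B_l$ and $C_l$. At $p(h)$ it exceeds them by at most $\zeta=z_*$, and at $p^1$ by at most $1=z_*$. So the links hold. The entries of the $B$ and $C$ registers are at least $-\zeta$, $-\epsilon$ and $0$ at $p(h)$, $p^0$ and $p^1$, respectively. In each case this is at least $z_*-1$.

*Rows (6.4).* Since $U_1=0$ and $U_2\ge0$, it suffices to check the last row of each register with $U_0<0$. At $p^0$, both $R$ and $A_i$ equal $\tau^2-\theta_\ell^2$, and their rows hold. At $p(h)$, the rows $(R,\ell-1)$ and $(C_{i-1},\ell')$ are tight. Row $(B_{i-1},\ell')$ is tight for $h=5\zeta$. Row $(B_{i-1},\ell'-1)$ holds for every $h$, since $-2\epsilon'\zeta+4\epsilon'\zeta>0$.

We have shown that $p,p^0,p^1\in Q(a)$ and $p(0),p(1)\in Q(a^-)$. As $0<5\zeta<1$, this proves (9).

The bound on $\eta$, inequality (8.3), and the three tight rows just named give

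$$\eta=0,\qquad v=z_*,\qquad v=4\epsilon(1-z_*),\qquad w=2\epsilon'v,\qquad w=\epsilon'(v+\tfrac15z_i).$$

These equations determine $p$, so it is a vertex. It violates $(R,\ell)$ by $\delta=\zeta-\epsilon\rho=3\epsilon\rho$, and $p+\delta e_\eta=\rho p^0+\zeta p^1$. ■

## 4. Algorithmic Aspects of Cut Memory

### 4.1 A Long Run of the D² Algorithm

We first turn the slices into faces. Each of the $3n+2$ slices $E$ is described by $O(n)$ inequalities $\chi(\eta,u,z)\le0$. Each inequality has boundedly many nonzero coefficients, drawn from a fixed finite set of rationals. Scale them so that $\chi\le\frac12$ on the box (6.1). We introduce a continuous variable $\sigma_E$ and the rows

$$\chi(\eta,u,z)\le\sigma_E\quad\text{for each inequality of }E,\qquad0\le\sigma_E\le1.\tag{10}$$

We also introduce a continuous variable $s$ and a last binary variable, with

$$-s\le2z_{n+2}-1\le s,\qquad s\le1,\qquad 0\le z_{n+2}\le1.\tag{11}$$

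Let $K(a)$ be the polytope defined by (6), (10) and (11). The objective is to minimize $s$.

To obtain nonnegative variables, as (2) requires, we translate each $u^R$ by $\frac12\mathbf 1$. Row $(R,\ell)$ then has coefficients $1,1,\theta_\ell,\theta_\ell^2$, the first of which belongs to $\eta$, and right hand side $(1+\theta_\ell+\theta_\ell^2)/2<1$. It therefore has the scaling required in Lemma 1(b). We continue to write points in the untranslated variables.

Every binary vector $z$ is feasible, with $\eta=0$, $u=0$, $s=1$ and all $\sigma_E=1$. Thus the problem is plain. Its optimal value is 1, while the LP value over $K(a)$ is 0 for every $a$.

For a point $p$ of a slice $E$, let $\hat p$ be its extension by $\sigma_E=0$, all other $\sigma_{E'}=1$, $s=0$ and $z_{n+2}=\frac12$. Two observations carry §3 over to $K(a)$.

- The map $p\mapsto\hat p$ takes $Q(a)\cap E$ onto a face of $K(a)$ that consists of optimal LP solutions. In particular, it takes vertices to optimal vertices.
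- The polytope $K(a)$ projects into $Q(a)$, and contains the product of $Q(a)$, the cube $[\frac12,1]^{3n+2}$ and the triangle (11). Hence Lemma 3 holds with $K(a)$ in place of $Q(a)$.

**Theorem 6 (The Ackermann Lower Bound).** *For all integers $d\ge0$ and $t\ge2$ there is a plain problem with $d+4$ binary variables, $12d+37$ continuous variables, $O(d^2+t)$ rows, and rational entries of $O(t)$ bits, whose optimal value is 1. The safeguarded D² algorithm has a run on this problem such that, in each of its first $\alpha_d(t)$ iterations,*

*(a) Step 1 returns an optimal vertex, of value 0, and*

*(b) Step 2 generates a cut from an optimal extreme point of (3). If $j$ is the index of this cut and $K$ is the polytope of the memory of $j$, the cut defines a facet of $\operatorname{conv}_jK$.*

**Proof.** Take $n=d+2$. The problem is defined by $K(a)$ with initial counters

$$a(A_0)=1,\qquad a(A_n)=a(B_n)=a(C_n)=t-2,$$

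and all other counters zero.

To *advance* a register $R$ means to perform an iteration that appends the row $(R,a(R)+1)$, thereby raising $a(R)$ by one. The cut is to have index $i$ if $R=A_i$, and index $n+1$ otherwise. For $i=1,\dots,n$ we define the following procedure.

> **Level$(i)$.** Put $b\leftarrow a(B_n)+2$, and keep $b$ fixed during this call. While $a(A_i)<b$, perform a *round*: advance $A_i$, then $B_i$, then $C_i$, and if $i<n$ call Level$(i+1)$.

The run advances $B_0$, advances $C_0$, and calls Level$(1)$. Every call is finite, by downward induction on $i$.

*The algorithm permits this run.* A call of Level$(i)$ comes immediately after the advances of $B_{i-1}$ and $C_{i-1}$. These come immediately after a cut of index $i-1$, or at the start of the run if $i=1$. These two cuts, and all cuts within the call, have index at least $i$. Throughout the call, the memory of $i$ is therefore the system that was current just before $B_{i-1}$ was advanced. Since $i-1<n$, we conclude that during the call:

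1. the memory of $i$ contains $(B_n,\ell)$ for all $-1\le\ell\le b-2$;
2. the counters of $B_{i-1}$ and $C_{i-1}$ are equal and positive, and the memory of $i$ lacks the last row of $B_{i-1}$.

Consider an advance of $A_i$ to a value $\ell\le b$. Let Step 1 return $\hat p$, with $p$ from Lemma 4. Its first fractional binary variable is $z_i$. By item 1 and Lemma 3(i), the row $(A_i,\ell)$ defines a facet of the disjunctive hull of the memory of $i$. This hull contains $\hat p+\delta e_\eta$, because the memory is a subset of the current rows. By Lemma 1(b), an optimal extreme point of (3) yields the desired cut.

Consider next an advance of $R\in\{B_i,C_i\}$ to $\ell=a(A_i)$. Lemma 5 applies, by item 2 when $i\ge1$. Let Step 1 return the corresponding $\hat p$. If $i\ge1$, the only fractional variable preceding $z_*$ is $z_i$. By item 2, the polytope of the memory of $i$ contains $K(a^-)$. Hence (9) and Lemma 1(a) show that index $i$ yields no cut. If $i=0$, no fractional variable precedes $z_*$.

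In either case the scan reaches $z_*$. Its memory contains $(A_i,\ell)$, which is an original row if $i=0$ and a cut of index less than $n+1$ otherwise. Lemmas 3(ii) and 1(b) now yield the desired cut.

In all these iterations, every optimal LP solution has $s=0$ and $z_{n+2}=\frac12$. The upper bound remains infinite, and the algorithm does not stop.

*The length of the run.* Define

$$F_n(e)=e+2,\qquad F_i(e)=F_{i+1}^{(e)}(t)\quad(1\le i<n).$$

We claim that whenever no round of Level$(i)$ is in progress,

$$a(B_n)+2=F_i(a(A_i)).\tag{12}$$

For $i=n$ this says that $a(B_n)=a(A_n)$, which is true. Let $i<n$, and assume the claim for $i+1$. Initially both sides of (12) equal $t$, and neither side changes outside the rounds of Level$(i)$.

Suppose that (12) holds before the round that raises $a(A_i)$ to $e$. That round calls Level$(i+1)$ with $b=F_i(e-1)$. At this moment $a(A_{i+1})$ is either its initial value or the bound $b$ of an earlier call. Since $a(B_n)$ never decreases, $a(A_{i+1})\le b$. The call therefore ends with $a(A_{i+1})=b$, and the claim for $i+1$ gives

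$$a(B_n)+2=F_{i+1}(F_i(e-1))=F_i(e).$$

This proves (12).

Level$(1)$ performs $t$ rounds, after which $a(B_n)+2=F_1(t)$. The calls of Level$(n)$ have thus performed $F_1(t)-t$ rounds in total. As $n\ge2$, the run contains at least $F_1(t)$ iterations.

Finally, $F_{n-1}(e)=t+2e\ge\alpha_0(e)$. If $F_{i+1}\ge\alpha_l$, then $F_i(e)\ge\alpha_l^{(e)}(1)=\alpha_{l+1}(e)$. Hence $F_1(t)\ge\alpha_{n-2}(t)=\alpha_d(t)$. ■

The choice $d=2$ shows that six binary variables already permit a tower of exponentials whose height is linear in the number of rows. The example quoted in §1 is $d=3$, $t=4$.

**Corollary 7.** *No primitive recursive function of the encoding length bounds, over all runs, the iteration at which the second stage LP value becomes exact. This remains true for plain problems and runs in which Step 1 returns vertices.*

**Proof.** For $t=d\ge2$, the problem of Theorem 6 has encoding length polynomial in $d$, and its LP value can remain inexact for $\alpha_d(d)$ iterations. ■

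### 4.2 On Bounding the Number of Cuts

We now allow any number of scenarios and any first stage satisfying A2. Put

$$q=n_2+|\Omega|,\qquad\kappa=3q^2+7q+\lceil\log_2|\mathcal V|\rceil.$$

**Lemma 8.** *Let $S$ be a set of $M\ge2$ rows that occur in a run. For each $j$, at most $M^\kappa$ cuts of index $j$ are derived from memories contained in $S$.*

**Proof.** An extreme point of (3) for a subset of $S$, padded with zero multipliers, is an extreme point of (3) for $S$. For fixed $x$ and $\Omega'$, the latter LP has at most $2M+2+4q$ inequalities. Their number exceeds the number of variables by at most $3q$. Counting bases by their complements gives at most

$$(2M+2+4q)^{3q}\le M^{3q(q+2)}$$

extreme points. There are at most $|\mathcal V|\,2^q$ pairs $(x,\Omega')$, so there are at most $M^\kappa$ combinations in all.

No combination produces a cut twice. Indeed, by (4), once its row has been appended, every scenario solution at the same $x$ satisfies the row that it would produce again. ■

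**Theorem 9.** *Under A1–A3, every run of the safeguarded D² algorithm generates fewer than $\alpha_{n_z}(m^{\kappa+3})$ cuts. If the problem is plain and Step 1 returns vertices, a binary optimal solution is found within that many iterations.*

**Proof.** Put $\varphi(M)=M^{\kappa+3}$. A *$j$-phase* is a finite, possibly empty, block of consecutive cuts whose indices are all at least $j$. The memory of $j$ does not change during such a block. If the phase starts with $M$ rows, Lemma 8 shows that it contains at most $M^\kappa$ cuts of index $j$.

We claim that a $j$-phase starting with $M\ge2$ rows ends with at most $\alpha_{n_z-j+1}(\varphi(M))$ rows. For $j=n_z$ this follows from $M+M^\kappa\le\varphi(M)$.

Let $j<n_z$ and $d=n_z-j$, and assume the claim for $j+1$. A $(j+1)$-phase, followed by at most one more cut, takes $N$ rows to $N'\le Y+1$ rows, where $Y=\alpha_d(\varphi(N))$. Since $Y\ge2^{2^{\kappa+3}}$,

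$$\varphi(N')\le(Y+1)^{\kappa+3}\le2^Y\le\alpha_d^{(2)}(\varphi(N)).$$

The cuts of index $j$ divide a $j$-phase into at most $L=M^\kappa+1$ such pieces. The phase therefore ends with at most $\alpha_d^{(2L)}(\varphi(M))$ rows.

Now $2L\le\varphi(M)/2$, so $\alpha_{d+1}(\varphi(M)-2L)\ge\varphi(M)$. Consequently

$$\alpha_d^{(2L)}(\varphi(M))\le\alpha_d^{(2L)}\big(\alpha_{d+1}(\varphi(M)-2L)\big)=\alpha_{d+1}(\varphi(M)),$$

which proves the claim.

Every initial segment of the sequence of cuts is a 1-phase that starts with $m$ rows. This gives the first assertion, and the second follows from Lemma 2. ■

For fixed $n_2$, $|\Omega|$ and $|\mathcal V|$, the upper bound is $\alpha_{n_z}$ of a polynomial in $m$. For fixed $n_z\ge4$, Theorem 6 attains $\alpha_{n_z-4}$ of a linear function of $m$, with a fixed number of columns. Thus, up to an additive constant, each binary variable adds one level of the Ackermann hierarchy to the worst case.

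## 5. Extensions and Conclusions

The run of Theorem 6 depends on the fact that the memory of $i$ absorbs cuts of index $n+1$. The finite methods of Jeroslow [1980] and Balas, Ceria and Cornuéjols [1993] exclude such feedback. Their rule is easily used within D², and Lemma 8 measures the benefit.

**Theorem 10.** *Suppose that the memory of $j$ is redefined to consist of the original rows and the cuts of index less than $j$. Under A1–A3, every run generates fewer than $m^{(\kappa+1)^{n_z}}$ cuts. If the problem is plain and Step 1 returns vertices, a binary optimal solution is found within that many iterations.*

**Proof.** Let $M_j$ count the original rows together with all cuts of index at most $j$ in the run, so that $M_0=m$. The proof of Lemma 8 does not depend on the memory rule, and gives

$$M_j\le M_{j-1}+M_{j-1}^\kappa\le M_{j-1}^{\kappa+1}.$$

The proof of Lemma 2 requires only that the memory of $j$ contain the original rows and all cuts of smaller index. It therefore applies as well. ■

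For several scenarios, Theorems 9 and 10 bound the number of cuts but do not assert exactness. The reason is that (3.1) measures an average violation, and this average can conceal a violation in every scenario.

**Theorem 11.** *There is a problem satisfying A1 and A2, with two scenarios, one binary variable and one continuous variable, on which no run generates a cut under either memory rule. Its LP values remain 0, although $f=1$ in both scenarios.*

**Proof.** Let $X=\{0\}$. We minimize $u\ge0$ subject to $z\le1$ and

$$u+2z\ge r_1,\qquad u-2z\ge r_2,\qquad u+2z\ge r_3,\qquad u-2z\ge r_4,$$

where $r$ equals $(1,-1,-3,-5)$ or $(-3,-5,1,-1)$ with equal probability. In each scenario both values of $z$ are feasible, $f=1$, and the unique LP solution is $p=(0,\frac12)$.

Take any feasible solution of (3). For $h=0,1$, let $\nu_h(\omega)$ denote the corresponding term of (4), and let $\Lambda_h$ be the sum of the entries of $\lambda_h$ on the four displayed rows. The mean right hand side of these rows is $(-1,-3,-1,-3)$. With that right hand side, the point $(0,h)$ has slack at least 1 in each of them. Hence (3.2) gives

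$$\pi^\top(0,h)\ge E[\nu_h(\tilde\omega)]+\Lambda_h,\qquad h=0,1.\tag{13}$$

Averaging over $h$ and using (3.3), we see that the objective (3.1) is at most $-(\Lambda_0+\Lambda_1)/2$. The zero solution is feasible, so every optimal solution has $\Lambda_0=\Lambda_1=0$. Then $\nu_0$ and $\nu_1$ do not depend on $\omega$, and (13) yields $\pi^\top p\ge\operatorname{Min}\{\nu_0,\nu_1\}$. No row is appended, and the iteration repeats forever. ■

Thus Lemma 7 of Sen and Higle [2000] needs an additional provision when there are several scenarios. A provision that acts only when the scan fails will leave Theorem 6 intact, since the scan never fails in that run.

In summary, finite convergence of the safeguarded D² algorithm cannot be sharpened to a primitive recursive bound that covers all runs, even with one scenario. The cause is the rule for remembering cuts, and changing that rule alone gives a doubly exponential bound. Our construction relies on ties, and we have not determined the worst case under a fixed tie-breaking rule, such as a lexicographic one. It also remains to close the gap of four levels between Theorems 6 and 9, and to decide whether the double exponential in Theorem 10 can be attained.

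**Bibliographic Notes.** The halving of $\theta_\ell$ from one cut to the next is the familiar behavior of the method of Kelley [1960] on a parabola. Nested counters are a standard source of Ackermann growth, used for Petri nets by Mayr and Meyer [1981]. The rows (10) are ordinary big-M constraints. The new element here is the realization of such counters by deepest facet cuts under the scanning and memory rules of D².
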